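# A sharp concurvity threshold for adaptive robust estimation in varying coefficient partially functional linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study varying coefficient partially functional linear regression when the two terms of the model can nearly reproduce each other. This dependence is measured by a concurvity index $\nu\ge0$, where $\nu=0$ is the usual positive-angle condition. We assume Sobolev-type ellipsoids above a minimal smoothness, fourth-moment conditions on the covariates, independent symmetric errors, and a known bound on response contamination. The errors need no moments; the lower bounds assume finite Fisher information. For each component, we determine the worst minimax $L^2$ rate, in probability, over designs of index $\nu$. Without contamination, adaptation over finitely many smoothness classes is free for all such designs if and only if $\nu\le1/2$. Above this threshold, it can cost a power of the sample size. For $0<\nu\le1/2$, contamination too small to change either of two minimax rates can make it impossible to attain both. The upper bounds use one Newton step for the exponential squared loss. We also exhibit a Gaussian design under which adaptation between principal component smoothness and fixed-basis smoothness is impossible.

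**Keywords:** adaptation, concurvity, exponential squared loss, functional linear regression, minimax rates, varying coefficients

**MSC 2020:** 62G05, 62G20, 62G35

## 1 Introduction

Many data sets record a curve together with scalar covariates whose effects change with an index variable. For such data, Peng et al. [2] introduced the varying coefficient partially functional linear regression model

$$Y=Z^T\beta(U)+\int_0^1\alpha(t)X(t)\,dt+\varepsilon,\tag{1}$$

where $Z\in\mathbb R^p$, $U\in[0,1]$, and $X$ is a random curve. Profile least squares and quantile estimators appear in [3,4]. Boente et al. [5] obtained prediction rates for robust estimators in closely related models.

Our starting point is the work of Sun and Liu [1], who apply the exponential squared loss (ESL) of [6] to (1). They state the same error bound for both components, namely the sum of the usual nonparametric rate and the functional linear rate of [7]. They describe a trade-off in which tuning for one component slows the other, and they select both smoothing parameters by an information criterion. This raises three questions. Is the trade-off intrinsic to the model? Can the data determine the right smoothing for both components? If so, does this remain possible in the presence of outliers?

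In additive models, a component can often be estimated at its *oracle rate*, that is, as fast as if the others were known [8–10]. These results require, directly or through bounds on densities, a positive angle between the component spaces. For model (1), that requirement can fail in a natural way. Suppose that a spectrum consists of a sharp peak of height $Z_1$ at position $U$, added to a smoother baseline:

$$X(t)=Z_1x_0(t-U)+W(t).\tag{2}$$

At high frequencies, $\int\alpha X$ is then almost a varying coefficient term. This is an infinite-dimensional form of concurvity [11].

We answer the three questions in terms of a concurvity index $\nu$. The results concern rates in probability over ellipsoids, under the smoothness, fourth-moment and error conditions (C1)–(C5), with a known bound on response contamination.

1. **Interference.** Without contamination, a component of smoothness $x$ has its oracle rate under every design of index $\nu$ exactly when the larger of the two smoothness levels is at least $(2\nu+1)x$. Theorem 1 gives the exact worst-case rates, with or without contamination.
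2. **Adaptation.** Without contamination, one estimator attains the design's own minimax rates over any fixed finite family of classes whenever $\nu\le1/2$. For $\nu<1/2$, this extends to a compact range of smoothness. For every $\nu>1/2$, there are a design and two classes on which a polynomial loss is unavoidable (Theorem 2).
3. **Robustness.** Theorem 2 also gives the contamination level at which adaptation can fail. For every $0<\nu\le1/2$, there are a design and two classes for which robustness and adaptation are each free, but together cost a power of $n$.

The conclusion of [1] suggests replacing principal components by a fixed basis. Theorem 3 gives a Gaussian design under which each choice has a polynomial rate on its own class, while no estimator beats a logarithmic rate on the union. By comparison, $L^2$ adaptation along a single smoothness scale is free in ordinary functional linear regression under the conditions of [12].

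Several of our tools are known. Between-class moduli govern adaptation for linear functionals [13]. Our selection rule is a variant of Lepski's method [14] and of the pairwise comparisons of Juditsky and Nemirovski [15], who reduce estimation over unions of convex sets to pairs of sets in Gaussian and other simple observation schemes. Near-optimality of linear estimators on an ellipsoid goes back to [16] and was developed for general random designs in [17]. Pseudo-responses for robust smoothing appear in [18]. Proposition 1 carries these ideas over to an unknown design, estimated principal components, errors without moments and contaminated responses. The main contributions are the rates and thresholds in Theorems 1–3. Liu and Gao [19] found a different obstruction to robust adaptation, caused by an unknown contamination level. Here that level is known.

Section 2 constructs the estimator, and Section 3 states the results. Section 4 discusses computation, and Section 5 concludes. The proofs are in the Appendix.

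## 2 Estimation procedure

Write $V=(X,Z,U)$ and call its law the *design*. For $\theta=(\alpha,\beta)$, put

$$f_\theta(V)=Z^T\beta(U)+\langle X,\alpha\rangle,\qquad A\theta=f_\theta\in L^2(P).$$

The target $L\theta$ is either $\alpha$ or $\beta$. We write $\|\cdot\|$ for $L^2$ norms and operator norms, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

Let $\Gamma$ be the covariance operator of $X$, with eigenfunctions $\phi_j$ and eigenvalues $\lambda_j\asymp j^{-a}$. Fix an orthonormal basis $\{e_k\}$ of $L^2[0,1]$ with $\sup_u\sum_{k\le K}e_k(u)^2\le CK$, such as the trigonometric basis or a wavelet basis on the interval. Let $\Lambda e_k=e_k/k$, acting on each coordinate of $\beta$. For $\ell=(s,r)$, define

$$B_\ell=\operatorname{diag}(\Gamma^{s/a},\Lambda^r),\qquad \Theta_\ell=\{B_\ell w:\|w\|\le1\}.$$

These are ellipsoidal counterparts of the classes in [1], with $s=b-1/2$ in their notation. The indices lie in a fixed compact rectangle, whose lower corner $(s_0,r_0)$ defines $B_0$ and $\Theta_0$. For two classes, put $B_{\ell\ell'}(w,w')=B_\ell w+B_{\ell'}w'$.

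We allow outliers in the response. Given $V$, the residual $Y-f_\theta(V)$ has law

$$\{1-\pi(V)\}P_\varepsilon+\pi(V)Q_V,\qquad E\pi(V)^2\le\eta^2.\tag{3}$$

The function $\pi\in[0,1]$ and the laws $Q_V$ are otherwise arbitrary, and $\eta=\eta_n\to0$ is known. This is a conditional contamination neighborhood in the sense of [20]. It includes the constant-probability model of [21].

For convenience, the sample consists of $3n$ independent observations, split into three equal parts. For a finite family $\mathcal L$ of classes, set

$$\tau=\eta+\sqrt{\log(e|\mathcal L|)/n}.$$

**Step 1: pseudo-responses.** From the first part, compute $\hat\Gamma=n^{-1}\sum X_i\otimes X_i$. A hat on $B$ or $\Theta$ means that $\hat\Gamma$ replaces $\Gamma$. With $\chi(t)=\sqrt{1+t^2}$, let $\tilde f$ minimize $\sum\chi(Y_i-f_\theta(V_i))$ over $\theta\in\hat\Theta_0$ on this part. Let $\psi(t)=t\exp(-t^2/h)$ be the ESL score, and let $\hat F$ be the average of $\psi'(Y_i-\tilde f(V_i))$ on the same part (replaced by 1 if it vanishes). On the other two parts, form the Newton update

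$$\tilde Y_i=\tilde f(V_i)+\psi(Y_i-\tilde f(V_i))/\hat F.$$

**Step 2: linear filters.** Give $\mathbb R^n$ the norm $(n^{-1}\sum y_i^2)^{1/2}$. Let $A_2\theta$ and $A_3\theta$ be the vectors of values $f_\theta(V_i)$ on the second and third parts. For a linear map $H$, define

$$\Psi_1(H;A,B)=\|(L-HA)B\|+\tau(1+\|H\|),\qquad \Psi_2=\Psi_1+n^{-1/2}\|H\|_{HS}.$$

Let $H_\ell$ minimize $\Psi_2(\cdot\,;A_2,\hat B_\ell)$, with minimum $\hat R_\ell$. For each unordered pair, let $H_{\ell\ell'}$ minimize $\Psi_1(\cdot\,;A_3,\hat B_{\ell\ell'})$. Put

$$\hat g_\ell=H_\ell\tilde Y^{(2)},\qquad \check g_{\ell\ell'}=H_{\ell\ell'}\tilde Y^{(3)}.$$

**Step 3: selection.** Given tolerances $d_\ell>0$, list the classes by increasing $d_\ell$. The default is $d_\ell=\hat R_\ell$. Let $z_{\ell\ell'}$ be a unit vector parallel to $\hat g_\ell-\hat g_{\ell'}$, or zero if the two coincide. For a large constant $\kappa$, accept $\ell$ if

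$$|\langle z_{\ell\ell'},\hat g_\ell-\check g_{\ell\ell'}\rangle|\le\kappa d_{\ell'}\quad\text{for every later }\ell'.\tag{4}$$

The estimator $\hat g$ is $\hat g_\ell$ for the first accepted $\ell$.

## 3 Theoretical results

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$. Put $\sigma=s+a/2$, the effective smoothness of the functional term. We use the following conditions.

**(C1)** $Z$ is bounded, $E(ZZ^T\mid U)\succeq cI$, and the density of $U$ is bounded away from zero and infinity.

**(C2)** $EX=0$, $\Gamma$ is injective, $\lambda_j\asymp j^{-a}$ with $a>1$, and $E\{\|X\|^2\langle X,\phi_j\rangle^2\}\le C\lambda_j$. Units are chosen so that $\lambda_1\le1$.

**(C3)** $s_0>(a+1)/2$, $s_0+a/2\ge2$, $r_0\ge2$, and $Ef_\theta^4\le C\|f_\theta\|^3$ for $\theta\in\Theta_0$.

**(C4)** $\varepsilon$ is symmetric and independent of $V$, and $F=E\psi'(\varepsilon)>0$.

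**(C5)** $\varepsilon$ has a density with finite Fisher information for location.

Condition (C5) is used only for lower bounds. Normal, Student and Cauchy errors are allowed, and no eigenvalue spacing is required.

We say that the design has **concurvity index** $\nu\ge0$ if

$$\|\Gamma^{1/2+\nu/a}\alpha\|+\|\Lambda^\nu\beta\|\le C\|f_\theta\|\quad\text{for all }\theta.\tag{5}$$

Thus separating the two terms loses at most $\nu$ orders of smoothness. The case $\nu=0$ is the positive-angle condition. In that case, the moment inequality in (C3) follows from the usual assumption $E\langle X,\phi_j\rangle^4\le C\lambda_j^2$.

The following designs $D_\gamma$, $\gamma\ge1$, will be extremal. Let $U$ be uniform, let the coordinates of $Z$ be random signs, and let $\xi_j$ be identically distributed with mean zero, variance one and finite fourth moment. Take all these variables independent. With $j_k=\lceil k^\gamma\rceil$ and any orthonormal basis $\{\phi_j\}$, put

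$$X=Z_1\sum_ku_ke_k(U)\phi_{j_k}+\sum_jv_j\xi_j\phi_j.\tag{6}$$

Here $u_k\asymp j_k^{-a/2}$, $v_{j_k}\asymp k^{-\nu}j_k^{-a/2}$, and $v_j\asymp j^{-a/2}$ for the remaining $j$. After scaling, these designs satisfy (C1)–(C3) and have index $\nu$. Taking $\gamma=1$, trigonometric bases and equal weights on each sine–cosine pair gives the moving peak (2).

Rates $\{\delta_\ell\}$ are **attainable** if, for every $\varrho>0$, there are estimators and a constant $C$ such that

$$\limsup_n\ \sup_\ell\ \sup_{\theta\in\Theta_\ell,\,\pi,\,Q}P(\|\hat g-L\theta\|>C\delta_\ell)\le\varrho.$$

The minimax rate of one class is its smallest attainable order. Define

$$\Phi_\ell^2=\sup\sum_j\|LB_\ell w_j\|^2,\qquad \omega_{\ell\ell'}=\sup\{\|L\theta\|:\theta\in\Theta_\ell+\Theta_{\ell'},\ \|f_\theta\|\le\tau\}.$$

The first supremum is over finite systems with mutually orthogonal $LB_\ell w_j$, with $\sum\|w_j\|^2\le1$, and with $\|AB_\ell w_j\|\le n^{-1/2}$ for each $j$.

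**Proposition 1.** *Assume (C1)–(C5), and let $\mathcal L$ be fixed and finite. Rates $\{\delta_\ell\}$ are attainable if and only if*

$$\delta_\ell\gtrsim\Phi_\ell,\qquad \delta_\ell+\delta_{\ell'}\gtrsim\omega_{\ell\ell'}\qquad(\ell,\ell'\in\mathcal L).\tag{7}$$

*In particular, the minimax rate on $\Theta_\ell$ is $R_\ell=\Phi_\ell+\omega_{\ell\ell}$. Steps 1–3 with $d_\ell=\delta_\ell$ attain any rates satisfying (7). When these rates are $R_\ell$, the default tolerances also attain them. These upper bounds remain valid for growing families if $\tau\to0$ and (7) holds uniformly.*

To treat both components together, write

$$(x,\mu)=(r,0)\ \text{ if }L\theta=\beta,\qquad (x,\mu)=(\sigma,a/2)\ \text{ if }L\theta=\alpha.$$

The oracle rate without contamination is then $n^{-(x-\mu)/(2x+1)}$. We write $x_\ell$ when the class matters.

**Theorem 1.** *Assume (C1)–(C5), fix $\ell=(s,r)$, and let $m=\max(\sigma,r)$. For every design of index $\nu$,*

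$$n^{-\frac{x-\mu}{2x+1}}\lesssim R_\ell\lesssim\Big(n^{-\frac{x}{2x+1}}+n^{-\frac{m}{2m+2\nu+1}}+\eta^{\frac m{m+\nu}}\Big)^{1-\mu/x}.\tag{8}$$

*Under $D_{m/\sigma}$, the right side is the exact order for both components. For $\beta$, it is also the exact order under $D_1$.*

**Remark 1.** Let $\eta=0$. If $\nu=0$, both components have their oracle rates, so the trade-off described in [1] can be avoided. If $\nu>0$, the smoother component misses its oracle rate under $D_1$, whatever the estimator. Some restriction on the joint design, absent from the conditions of [1], is indispensable: if $Z_1=\langle X,\phi_1\rangle$, the components are not identifiable.

Our main result shows that adaptation is governed by the condition

$$\eta+n^{-1/2}\lesssim n^{-\frac{x+\nu}{2x+1}}.\tag{9}$$

When $\eta=0$, this says exactly that $\nu\le1/2$.

**Theorem 2.** *Assume (C1)–(C5), and consider either component.*

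*(a) Let the design have index $\nu$, and let $\mathcal L$ be fixed and finite. Suppose that $\nu=0$, or that (9) holds at $x=\min(x_\ell,x_{\ell'})$ for all distinct $\ell,\ell'$. Then the default estimator attains all the minimax rates $R_\ell$ of that design simultaneously.*

*(b) Let the design have index $\nu<1/2$, and let (9) hold at the largest $x$ in the rectangle. Then the default estimator, on a grid of mesh $1/\log n$ starting at $(s_0,r_0)$, attains the minimax rates uniformly over the rectangle.*

*(c) Let $\nu>0$ and $y\ge(2\nu+1)x$. Suppose that the rectangle contains the two classes with $(\sigma,r)=(x,y)$ and $(y,x)$. Under $D_1$, each class has minimax rate at most of order*

$$\Big(n^{-\frac x{2x+1}}+\eta^{\frac y{y+\nu}}\Big)^{1-\mu/x},\tag{10}$$

*whereas their union has minimax rate exactly of order*

$$\Big(n^{-\frac x{2x+1}}+(\eta+n^{-1/2})^{\frac x{x+\nu}}\Big)^{1-\mu/x}.\tag{11}$$

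*Consequently, if $\eta$ is zero or a negative power of $n$ and (9) fails, every estimator loses a power of $n$ on one of the two classes.*

**Remark 2.** The threshold has a simple interpretation. Near frequency $k$, estimating how the signal divides between the two terms costs $k^{\nu+1/2}n^{-1/2}$. Choosing between two proposed divisions is a one-dimensional problem and costs only $k^\nu n^{-1/2}$. This is absorbed by the ordinary estimation error $\sqrt{k/n}$ exactly when $\nu\le1/2$. For example, take $a=2$, $\nu=1$, $x=3$, $y=9$ and $\eta=0$. Under $D_1$, the rate for $\beta$ is $n^{-3/7}$ on either class and $n^{-3/8}$ on their union.

**Remark 3.** Take $0<\nu\le1/2$ and $y=(2\nu+1)x$ in part (c), and estimate $\beta$. With clean data, both classes have minimax rate $n^{-x/(2x+1)}$, and one estimator attains it on both. Now let

$$\eta=n^{-(y+\nu)/(2y+2\nu+1)}.$$

By Theorem 1, neither minimax rate changes. On the union, however, the exponent is multiplied by $x(y+\nu)/\{y(x+\nu)\}<1$. If the $\xi_j$ are random signs, the lower bound uses a constant $\pi\le\eta$. The conclusion then holds for fixed-probability response contamination as well.

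The last theorem compares principal components with a fixed basis. Let $\Theta'_\ell$ be the ellipsoid generated by $\operatorname{diag}(\Lambda^s,\Lambda^r)$.

**Theorem 3.** *Let $\eta=0$ and $a>1$, let $(s,r)$ satisfy the lower bounds in (C3), and assume (C4)–(C5). There is a design satisfying (C1)–(C3), with $X$ Gaussian and independent of $(Z,U)$, such that the minimax rate for $\alpha$ is $O(n^{-s/(2s+a+1)})$ on each of $\Theta_\ell$ and $\Theta'_\ell$, but at least of order $(\log n)^{-s}$ on their union.*

## 4 Computational issues

### 4.1 Optimization

The optimization problems in Steps 1 and 2 are convex. The ESL enters through one explicit update, so no choice among its local optima is needed. Step 3 uses at most $|\mathcal L|^2$ comparisons.

### 4.2 Tuning parameters

Any fixed $h$ with $F>0$ is allowed. By dominated convergence, $F\to1$ as $h\to\infty$. The default estimator uses $\eta$ and the candidate pairs $(s/a,r)$, but neither $\nu$ nor the design law. The required size of $\kappa$ depends on $\varrho$ and on the constants in the conditions. To avoid specifying it, one may take any $\kappa_n\to\infty$. The same proof then gives error $O_p(\kappa_n\delta_\ell)$.

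## 5 Concluding remarks

Under (C1)–(C5), the two terms of model (1) can interfere in two different ways. Any positive concurvity index can slow estimation when smoothness is known. With clean data, ignorance of smoothness can cause a further polynomial loss only when the index exceeds $1/2$. Contamination can cause that loss at every positive index.

The results are theoretical and concern orders of magnitude over ellipsoids. They do not cover contaminated covariates or unknown $\eta$, and they make no claim about the information criterion of [1]. The adaptation lower bounds hold for specified designs, not for every design of a given index. For any other design satisfying the conditions, Proposition 1 determines what is attainable.

## Appendix

Probability statements are uniform over the classes and the contamination in (3). "With high probability" means with probability at least $1-\varrho$ for large $n$, where constants may depend on the arbitrary $\varrho>0$.

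We use the following facts. The operator $B_0$ is compact, $\Theta_\ell\subset\Theta_0$, and $\|LB_\ell\|\ge c$. Summing (C2) over $j$ gives $E\|X\|^4<\infty$. Finally, $AB_0$ is the sum of two operators with singular values $O(j^{-s_0-a/2})$ and $O(j^{-r_0})$, so its singular values are $O(j^{-2})$.

**Lemma 1.** *With high probability:*

*(a) $\|\hat B_\ell-B_\ell\|\le Cn^{-1/2}$ throughout the rectangle.*

*(b) For $\hat A\in\{A_2,A_3\}$, every $B\in\{B_\ell,B_{\ell\ell'}\}$ and all $w$,*

$$\|ABw\|^2\le2\|\hat ABw\|^2+C\|w\|^2/n,$$

*and the same holds with $A$ and $\hat A$ interchanged.*

**Proof.** (a) Put $q=s/a$ and $q_*=\min(s_0/a,1)$. For $0\le u\le2$ and $0<v\le1$, we have $|u^q-v^q|\le Cv^{q_*-1}|u-v|$. With probability tending to one, $\|\hat\Gamma\|\le2$. Expanding in the two eigenbases then gives

$$\|\hat\Gamma^q-\Gamma^q\|_{HS}^2=\sum_{j,k}(\hat\lambda_j^q-\lambda_k^q)^2\langle\hat\phi_j,\phi_k\rangle^2\le C\sum_k\lambda_k^{2q_*-2}\|(\hat\Gamma-\Gamma)\phi_k\|^2.$$

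The right side does not depend on $q$. By (C2), its expectation is at most $Cn^{-1}\sum_k\lambda_k^{2q_*-1}$. This series converges because $a(2q_*-1)=\min(2s_0-a,a)>1$.

(b) Since $\Theta_\ell\subset\Theta_0$, it suffices to treat $B_0$. Let $T=(AB_0)^*AB_0$, and let $\hat T$ be its empirical version. Almost surely, $\hat T$ vanishes on the kernel of $T$. Let $t_j\le Cj^{-4}$ be the positive eigenvalues of $T$, with unit eigenvectors $w_j$, and put $f_j=AB_0w_j$. By (C3), $\|f_j\|_4^2\le Ct_j^{3/4}$. For $\lambda=K/n\le1$,

$$\begin{aligned}E\|(T+\lambda)^{-1/2}(\hat T-T)(T+\lambda)^{-1/2}\|_{HS}^2&\le\frac1n\Big(\sum_j\frac{\|f_j\|_4^2}{t_j+\lambda}\Big)^2\\&\le\frac Cn\Big(\sum_j\min(\lambda^{-1/4},j^{-3}/\lambda)\Big)^2\le\frac CK.\end{aligned}$$

For large $K$, the operator norm is at most $1/2$ with high probability. This gives $T\preceq2\hat T+\lambda$ and $\hat T\preceq2T+\lambda$. $\square$

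**Lemma 2.** *With probability tending to one, the first part of the sample is such that, conditionally on it,*

$$\tilde Y=f_\theta(V)+b(V)+\zeta,\qquad\|b\|\le C\tau,\quad E(\zeta\mid V)=0,\quad|\zeta|\le C.$$

**Proof.** Consider the convex set

$$\mathcal D=\{f_{\theta'}+\langle X,\alpha'\rangle:\theta'\in2\Theta_0,\ \|\alpha'\|\le\tau^{3/4}\},$$

and let $\mathcal D_*=\{\Delta\in\mathcal D:\|\Delta\|\le\tau^{2/3}\}$. By Lemma 1(a), we may assume $\|\hat B_0-B_0\|\le\tau^{3/4}$. Every fit allowed in Step 1 then differs from $f_\theta$ by an element of $\mathcal D$. One of these differences, $\Delta_1$, has norm at most $\tau^{3/4}$.

For $\Delta\in\mathcal D_*$, we have $\|f_{\theta'}\|\le2\tau^{2/3}$. Hence (C3) yields

$$\|\Delta\|_4\le C\tau^{1/2}.\tag{A1}$$

Expand $f_{\theta'}$ in the functions $f_j$ of Lemma 1, split the sum at $J\asymp\tau^{-1/3}$, and apply the Cauchy–Schwarz inequality to each part. For independent random signs $\iota_i$, this gives

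$$E\sup_{\Delta\in\mathcal D_*}\Big|\frac1n\sum_i\iota_i\Delta(V_i)\Big|\le Cn^{-1/2}\big(J^{1/2}\tau^{2/3}+J^{-3/2}+\tau^{3/4}\big)\le C\tau^{3/2}.$$

Put $\varepsilon^*=Y-f_\theta(V)$ and $M(\Delta)=E\{\chi(\varepsilon^*-\Delta)-\chi(\varepsilon^*)\}$. Let $M_n$ be its empirical version. Since $\chi$ is 1-Lipschitz, symmetrization and contraction [22] bound $E\sup_{\mathcal D_*}|M_n-M|$ by a constant times the preceding expectation. Thus $\sup_{\mathcal D_*}|M_n-M|=O_p(\tau^{3/2})$. The same bound holds for the centered empirical means of $|\Delta|$.

The function $\bar\chi(t)=E\{\chi(\varepsilon-t)-\chi(\varepsilon)\}$ is even, and its second derivative is continuous with values in $(0,1]$. Therefore $c(t^2-t^4)\le\bar\chi(t)\le t^2$. Also,

$$|M(\Delta)-E\bar\chi(\Delta)|\le2E\pi|\Delta|\le2\eta\|\Delta\|.$$

By (A1), $M(\Delta)\ge c\tau^{4/3}$ when $\Delta\in\mathcal D$ has norm $\tau^{2/3}$. In contrast, $M(\Delta_1)\le C\tau^{3/2}$.

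Let $\tilde\Delta=\tilde f-f_\theta$. If $\tilde\Delta\notin\mathcal D_*$, the segment from $\Delta_1$ to $\tilde\Delta$ contains a point of norm $\tau^{2/3}$. By convexity, $M_n\le M_n(\Delta_1)$ at that point. The preceding bounds exclude this with probability tending to one. Hence $\tilde\Delta\in\mathcal D_*$. Since $\psi'$ is bounded and Lipschitz, we also obtain $|\hat F-F|\le C\tau^{2/3}$ with probability tending to one.

Define $b=E(\tilde Y\mid V)-f_\theta$. Symmetry gives $|E\psi(\varepsilon+t)-Ft|\le Ct^2$, so

$$|b|\le|1-F/\hat F|\,|\tilde\Delta|+C\tilde\Delta^2+C\pi.$$

By (A1), $\|b\|\le C(\tau^{4/3}+\tau+\eta)\le C\tau$. Boundedness of $\psi$ gives the bound on $\zeta$. $\square$

We next use a form of Douglas's factorization lemma. If $\|Sw\|^2\le c_1^2\|Tw\|^2+c_2^2\|w\|^2$ for all $w$, then

$$S=GT+G',\qquad\|G\|\le c_1,\quad\|G'\|\le c_2.\tag{A2}$$

Indeed, $(c_1Tw,c_2w)\mapsto Sw$ is a contraction. Extend it by continuity, and by zero on the orthogonal complement of its domain.

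**Lemma 3.** *Uniformly over the classes,*

$$\inf_H\Psi_1(H;A,B_{\ell\ell'})\lesssim\omega_{\ell\ell'},\qquad\inf_H\Psi_2(H;A,B_\ell)\asymp R_\ell.$$

*With high probability, the same holds for the empirical problems in Step 2, and replacing $\hat B$ by $B$ changes their objective functions by at most a constant factor.*

**Proof.** Scaling an element with $\|L\theta\|\ge c$ shows that $\omega_{\ell\ell'}\gtrsim\tau$. For $B=B_{\ell\ell'}$, homogeneity gives

$$\|LBw\|^2\le\omega_{\ell\ell'}^2(\tau^{-2}\|ABw\|^2+\|w\|^2).$$

The first assertion follows from (A2). Now write $B=B_\ell$. The same argument gives a map $H'$ with $\|(L-H'A)B\|\le\omega_{\ell\ell}$ and $\|H'\|\le\omega_{\ell\ell}/\tau$.

Take a system admissible for $\Phi_\ell$, omit terms with $LBw_j=0$, and let $z_j=LBw_j/\|LBw_j\|$. For any $H$,

$$\|LBw_j\|\le\|(L-HA)B\|\,\|w_j\|+n^{-1/2}\|H^*z_j\|.$$

The $z_j$ are orthonormal, so $\Phi_\ell\le\|(L-HA)B\|+n^{-1/2}\|H\|_{HS}$. Directly from its definition, $\omega_{\ell\ell}\le2\|(L-HA)B\|+\tau\|H\|$. Therefore

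$$R_\ell\lesssim\|(L-HA)B\|+\tau\|H\|+n^{-1/2}\|H\|_{HS}.\tag{A3}$$

For the converse, first restrict $B$ to a finite-dimensional subspace. The convex–concave minimax theorem gives

$$\inf_H\Big\{\|(L-HA)B\|^2+\frac{\|H\|_{HS}^2}n\Big\}=\max_{\Omega\succeq0,\ \operatorname{tr}\Omega=1}\inf_H\Big\{\|(L-HA)B\Omega^{1/2}\|_{HS}^2+\frac{\|H\|_{HS}^2}n\Big\}.$$

The inner problem is ridge regression. Its value is $\|LBS\|_{HS}^2$, where

$$D=AB\Omega^{1/2},\qquad S=\Omega^{1/2}(I+nD^*D)^{-1/2}.$$

Here $\|S\|_{HS}\le1$ and $\|ABS\|\le n^{-1/2}$. Applying $S$ to a right singular basis of $LBS$ produces an admissible system, so the value is at most $\Phi_\ell^2$. The minimizer has norm at most $\sqrt n\,\Phi_\ell$, whichever subspace was used. Since $B$ is compact, a sufficiently large subspace therefore yields $H''$ with

$$\|(L-H''A)B\|\le2\Phi_\ell,\qquad\|H''\|_{HS}\le\sqrt n\,\Phi_\ell$$

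on the whole space.

Let $\Pi$ project onto the left singular vectors of $H''$ whose singular values exceed $\omega_{\ell\ell}/\tau$. Put $H=\Pi H'+(I-\Pi)H''$. Then

$$\|H\|\le2\omega_{\ell\ell}/\tau,\qquad\|H\|_{HS}\le\|H''\|_{HS},\qquad\|(L-HA)B\|\le2R_\ell.$$

This proves the second assertion.

Finally, Lemma 1(b) and (A2) give $AB=G\hat AB+G'$ with $\|G\|\le\sqrt2$ and $\|G'\|\le C\tau$. Hence $\Psi_i(HG;\hat A,B)\le C\Psi_i(H;A,B)$. The reverse comparison of the infima follows in the same way. The difference $\hat B-B$ takes values in the slope coordinate, where $\|\hat A\|^2\le n^{-1}\sum\|X_i\|^2\le C$ with high probability. By Lemma 1(a),

$$\|(L-H\hat A)(\hat B-B)\|\le C\tau(1+\|H\|),$$

which proves the remaining claims. $\square$

**Proof of Proposition 1.** *Sufficiency.* Let $\theta\in\Theta_\ell$. By Lemma 2 and Markov's inequality, the empirical norms of $b$ on the last two parts are at most $C\tau$ with high probability. Conditionally on the first part and the covariates, $E\|H_\ell\zeta\|^2\le C\|H_\ell\|_{HS}^2/n$. Lemma 3 therefore gives, with high probability,

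$$\|\hat g_\ell-L\theta\|\le CR_\ell.\tag{A4}$$

Now condition on the first two parts and on the covariates of the third. This fixes $z_{\ell\ell'}$ and $H_{\ell\ell'}$. Hoeffding's inequality and a union bound give $|\langle z_{\ell\ell'},H_{\ell\ell'}\zeta\rangle|\le C\tau\|H_{\ell\ell'}\|$ for all $\ell'$, with high probability. Since $\theta$ lies in the ellipsoid generated by $B_{\ell\ell'}$,

$$|\langle z_{\ell\ell'},\check g_{\ell\ell'}-L\theta\rangle|\le C\omega_{\ell\ell'}\le C\max(d_\ell,d_{\ell'}).\tag{A5}$$

The last inequality uses (7). For the default tolerances, it also uses $\hat R_k\asymp R_k$ for all classes $k$, from Lemma 3.

For large $\kappa$, (A4) and (A5) show that $\ell$ is accepted. If the selected class $k$ differs from $\ell$, it therefore precedes $\ell$, and

$$\|\hat g_k-\hat g_\ell\|\le|\langle z_{k\ell},\hat g_k-\check g_{k\ell}\rangle|+|\langle z_{k\ell},\check g_{k\ell}-\hat g_\ell\rangle|\le(\kappa+C)d_\ell.$$

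Together with (A4), this proves sufficiency. None of the constants depends on $|\mathcal L|$.

*Necessity.* By (C5), shifting the error by $t$ changes its law by at most $C|t|$ in Hellinger distance. Thus the uncontaminated sample laws under $\theta$ and $\theta'$ are within $C\sqrt n\,\|f_{\theta-\theta'}\|$ in total variation.

We first apply Assouad's argument. Take an admissible system with $S=\sum\|LB_\ell w_j\|^2\ge\Phi_\ell^2/2$. Draw $\theta=c\sum\iota_jB_\ell w_j$ with independent random signs. Choose $c\le1/4$ so small that changing one sign changes the sample law by at most $1/2$ in total variation.

Given any estimator $\hat g$, estimate $\iota_j$ by the sign of $\langle\hat g,LB_\ell w_j\rangle$. Each sign is wrong with probability at least $1/4$. The sum of $\|LB_\ell w_j\|^2$ over wrong signs is at most $S$ and has mean at least $S/4$. It is therefore at least $S/8$ with probability at least $1/8$. By orthogonality, $\|\hat g-L\theta\|^2\ge c^2S/8$ on this event. Markov's inequality gives $P(\theta\notin\Theta_\ell)\le c^2\le1/16$. Hence some $\theta\in\Theta_\ell$ has error at least $c\Phi_\ell/4$ with probability at least $1/16$. This proves the first condition in (7).

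For the second, symmetry and scaling provide $\theta^1\in\Theta_\ell$ and $\theta^2\in\Theta_{\ell'}$ with

$$\|f_{\theta^1-\theta^2}\|\le c\tau,\qquad\|L(\theta^1-\theta^2)\|\ge c\,\omega_{\ell\ell'}/2.$$

If $\eta\le n^{-1/2}$ and $c$ is small, their uncontaminated sample laws are within $1/2$ in total variation.

Otherwise $\tau\le C\eta$, and we apply the construction of [23] conditionally on $V$. Let $p_1,p_2$ be the two conditional densities. Their total variation distance $d(V)$ is at most $C|f_{\theta^1-\theta^2}(V)|$. The density $\max(p_1,p_2)/(1+d)$ is a contamination of each, with $\pi=d/(1+d)$. For small $c$, we have $\|\pi\|\le\eta$, so both parameters can generate the same data law.

In either case, any estimator has error at least $c\,\omega_{\ell\ell'}/4$ with probability at least $1/4$ under one of the two parameters. $\square$

**Verification of the examples.** The bound on $\sum_{k\le K}e_k^2$, applied to dyadic blocks, gives

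$$\|g\|_\infty\le C\sum_{i\ge0}2^{i/2}\min(\|g\|,2^{-i}\|\Lambda^{-1}g\|)\le C\|g\|^{1/2}\|\Lambda^{-1}g\|^{1/2}.$$

Consequently,

$$\|Z^Tg(U)\|_4\le C\|g\|^{3/4}\quad\text{whenever }\|\Lambda^{-1}g\|\le C.\tag{A6}$$

Suppose that $E\langle X,\phi_j\rangle^4\le C\lambda_j^2$, and write $\alpha_j=\langle\alpha,\phi_j\rangle$. On $\Theta_0$,

$$\|\langle X,\alpha\rangle\|_4\le C\sum_j\lambda_j^{1/2}|\alpha_j|\le C\inf_J\big(J^{1/2}\|\Gamma^{1/2}\alpha\|+J^{-3/2}\big)\le C\|\Gamma^{1/2}\alpha\|^{3/4}.$$

When $\nu=0$, this and (A6) imply the moment inequality in (C3).

Under $D_\gamma$, the scores in (6) are centered and uncorrelated, with variances of order $j^{-a}$. The first sum in (6) is bounded in norm and independent of the second. Conditions (C1) and (C2) follow. Let $g$ be $\beta$ with $\sum_ku_k\alpha_{j_k}e_k$ added to its first coordinate. Then

$$f_\theta=Z^Tg(U)+\sum_jv_j\alpha_j\xi_j,\qquad\|f_\theta\|^2=\|g\|^2+\sum_jv_j^2\alpha_j^2.$$

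On $\Theta_0$, we have $\|\Lambda^{-1}g\|\le C$, because $ku_k\lesssim j_k^{s_0}$. The independent sum has comparable $L^4$ and $L^2$ norms. With (A6), this proves the moment inequality in (C3). Finally, $v_j\gtrsim j^{-a/2-\nu}$ and

$$\|\Lambda^\nu\beta\|\le\|g\|+\Big(\sum_kk^{-2\nu}u_k^2\alpha_{j_k}^2\Big)^{1/2}\le C\|f_\theta\|,$$

which proves (5). $\square$

**Proof of Theorem 1.** Say that a linear map $S$ has *type* $(k,c_1,c_2)$ if it has rank at most $k$ and

$$\|Sw\|\le c_1\|AB_\ell w\|+c_2\|w\|.$$

No rank restriction is imposed when $c_1=0$. If $LB_\ell$ is the sum of a bounded number of such maps, then

$$R_\ell\lesssim\sum\big\{c_1(\sqrt{k/n}+\tau)+c_2\big\}.\tag{A7}$$

To see this, factor each map by (A2), project the factors onto its range, and insert the sum of the maps $G$ into (A3).

*Upper bound.* Let $\delta$ be the expression in parentheses in (8). Put

$$J=\lceil\delta^{-1/\sigma}\rceil,\qquad K=\lceil\delta^{-1/r}\rceil,\qquad N=\min(J,K)\asymp\delta^{-1/m}.$$

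Let $P_J$ project onto $\phi_1,\dots,\phi_J$, and let $Q_K$ project each coordinate onto $e_1,\dots,e_K$. For $\theta=B_\ell w$, define $g_1=\langle X,P_J\alpha\rangle$ and $g_2=Z^TQ_K\beta(U)$. Smoothness and (5) give

$$\|f_\theta-g_1-g_2\|\le C\delta\|w\|,\qquad\|g_1\|\le CJ^\nu\|f_\theta\|,\qquad\|g_2\|\le CK^\nu\|f_\theta\|.$$

Let $g_*$ be the one with truncation level $N$. As a function of $w$, it has type $(pN,CN^\nu,0)$. The other satisfies

$$g_i=\Pi_i(g_1+g_2)-\Pi_ig_*,$$

where $\Pi_i$ is the orthogonal projection onto the range of $g_i$. Thus the $g_i$ belonging to the target is a sum of maps into its own range, of types

$$(C\delta^{-1/x},1,C\delta)\quad\text{and}\quad(pN,CN^\nu,0).$$

By the definition of $\delta$ and the relation $\tau\asymp\eta+n^{-1/2}$, their total contribution to (A7) is at most a constant times

$$\delta^{-1/(2x)}n^{-1/2}+N^{\nu+1/2}n^{-1/2}+N^\nu\eta+\delta\lesssim\delta.$$

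The map from $g_2$ to $Q_K\beta$ has bounded norm, by (C1). The map from $g_1$ to $P_J\alpha$ has norm $O(J^{a/2})$. In both cases the norm is $O(\delta^{-\mu/x})$, and the omitted tail of the target is at most $C\delta^{1-\mu/x}\|w\|$. Hence (A7) gives the upper bound.

*Oracle lower bound.* Take $J\asymp n^{1/(2x+1)}$. For $J<j\le2J$, use the parameters with $\alpha=c(n\lambda_j)^{-1/2}\phi_j$, or with $\beta_1=cn^{-1/2}e_j$, and all other coordinates zero. For small $c$, they form an admissible system. Therefore

$$\Phi_\ell\gtrsim J^{\mu+1/2}n^{-1/2}\asymp n^{-(x-\mu)/(2x+1)}.\tag{A8}$$

*Sharpness.* Under $D_\gamma$, let $\theta_k$ have $\alpha=u_k^{-1}\phi_{j_k}$, $\beta_1=-e_k$, and all other coordinates zero. The terms involving $Z_1e_k(U)$ cancel, so

$$\|f_{\theta_k}\|\asymp k^{-\nu},\qquad\|B_\ell^{-1}\theta_k\|\asymp k^{\gamma\sigma}+k^r,\qquad\|L\theta_k\|\asymp k^{\gamma\mu}.\tag{A9}$$

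The vectors $L\theta_k$ are orthogonal. In each case stated in the theorem, the middle quantity is of order $k^m$, and $\gamma\mu=m\mu/x$.

For $N\asymp n^{1/(2m+2\nu+1)}$, the parameters $cn^{-1/2}N^\nu\theta_k$, $N<k\le2N$, form an admissible system. Hence $\Phi_\ell\gtrsim(N^{-m})^{1-\mu/x}$. The single parameter $ck^{-m}\theta_k$, with $k\asymp\tau^{-1/(m+\nu)}$, gives $\omega_{\ell\ell}\gtrsim(\tau^{m/(m+\nu)})^{1-\mu/x}$. Together with (A8), these match all three terms of (8). $\square$

**Proof of Theorem 2.** Let $x=\min(x_\ell,x_{\ell'})$. If $\theta\in\Theta_\ell+\Theta_{\ell'}$ and $\|f_\theta\|\le\tau$, truncating the target at level $J$ and using (5) gives $\|L\theta\|\le CJ^\mu(J^\nu\tau+J^{-x})$. Optimizing over $J$ yields

$$\omega_{\ell\ell'}\lesssim\tau^{(x-\mu)/(x+\nu)},\tag{A10}$$

uniformly over the rectangle.

(a) Under (9), inequalities (A8) and (A10) give $\omega_{\ell\ell'}\lesssim\Phi_\ell+\Phi_{\ell'}$ for distinct classes. If $\nu=0$, a single basis function of frequency of order $\tau^{-1/x_\ell}$ gives $\omega_{\ell\ell}\gtrsim\tau^{1-\mu/x_\ell}$. Then (A10) implies $\omega_{\ell\ell'}\lesssim\omega_{\ell\ell}+\omega_{\ell'\ell'}$. In either case, $\delta_\ell=R_\ell$ satisfies (7).

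(b) The grid has $O(\log^2n)$ points. For $\nu<1/2$, the exponent $(x+\nu)/(2x+1)$ increases with $x$ and is bounded away from $1/2$ on the rectangle. Hence $\tau\lesssim n^{-(x+\nu)/(2x+1)}$ uniformly. By (A8) and (A10), $\omega_{\ell\ell'}\lesssim\Phi_\ell+\Phi_{\ell'}$ for all pairs in the rectangle. Thus $R_\ell\asymp\Phi_\ell$, and Proposition 1 applies on the grid.

Round an arbitrary index $\ell$ down to a grid point $k$, so that $\Theta_\ell\subset\Theta_k$. Splitting both expansions at frequency $n$ gives

$$B_k=B_\ell G+G',\qquad\|G\|\le Cn^{1/\log n}\le C,\qquad\|G'\|\le C/n.$$

Consequently, $\Psi_2(H;A,B_k)\le C\Psi_2(H;A,B_\ell)$ for every $H$. Lemma 3 gives $R_k\lesssim R_\ell\asymp\Phi_\ell$. Since $\Phi_\ell$ is a lower bound for the minimax rate on $\Theta_\ell$, part (b) follows.

(c) Both classes have $m=y$, and $y/(2y+2\nu+1)\ge x/(2x+1)$. Since also $1-\mu/y\ge1-\mu/x$, Theorem 1 gives (10) for each class.

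Now use (A9) with $\gamma=1$. For small $c$, the slope part of $ck^{-x}\theta_k$ belongs to the class with $\sigma=x$, and its varying coefficient part belongs to the class with $r=x$. Taking $k\asymp\tau^{-1/(x+\nu)}$ shows that (A10) is sharp for this pair. By Proposition 1, the minimax rate on the union has order $R_\ell+R_{\ell'}+\omega_{\ell\ell'}$. Combining (A8), (A10) and (10) gives (11).

Suppose that $\eta$ is zero or a negative power of $n$ and that (9) fails. Then $\tau^{x/(x+\nu)}$ exceeds $n^{-x/(2x+1)}$ by a power of $n$. It also exceeds $\eta^{y/(y+\nu)}$ by a power of $n$, because $y>x$ and $\nu>0$. This proves the last assertion. $\square$

**Proof of Theorem 3.** For odd $j$, put

$$\phi_j=(e_j+e_{2^j})/\sqrt2,\qquad\phi_{2^j}=(e_j-e_{2^j})/\sqrt2,$$

and let $\phi_i=e_i$ for all remaining $i$. This is an orthonormal basis. Let $X$ be centered Gaussian with these eigenfunctions and eigenvalues $j^{-a}$. Take $(Z,U)$ independent of $X$ and satisfying (C1). The design has index zero and satisfies (C1)–(C3), so Theorem 1 gives the bound on $\Theta_\ell$.

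Proposition 1 also applies to the pair $\Theta_\ell,\Theta'_\ell$, with $B_0$ replaced by their pair operator. Its proof uses only the facts listed at the start of the Appendix, the moment inequality in (C3), and Lemma 1(a). The moment inequality follows from independence, Gaussianity and (A6). The singular values of $\Gamma^{1/2}\Lambda^s$ are $O(j^{-a/2-s})=O(j^{-2})$. The operator $\Lambda$ is known and needs no estimation.

Inspection of the two-dimensional blocks shows that $\|P_Jg\|\ge\|g\|/\sqrt2$ for $g$ in the range of $Q_J$. For $\theta=\operatorname{diag}(\Lambda^s,\Lambda^r)w$, it follows that

$$\|Q_J\alpha\|\le\sqrt2\big(\|P_J\alpha\|+\|(I-Q_J)\alpha\|\big)\le C\big(J^{a/2}\|f_\theta\|+J^{-s}\|w\|\big).$$

By (A7), the minimax rate on $\Theta'_\ell$ is $O(J^{(a+1)/2}n^{-1/2}+J^{-s})$. Taking $J\asymp n^{1/(2s+a+1)}$ gives the stated bound.

Finally, let $j$ be the smallest odd integer with $j\ge\log_2n$. Take $\beta=0$ and

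$$\alpha=j^{-s}e_j-j^{-s}\phi_j/\sqrt2=j^{-s}\phi_{2^j}/\sqrt2.$$

This parameter belongs to $\Theta'_\ell+\Theta_\ell$. It satisfies $\|f_\theta\|\le2^{-ja/2}\le n^{-1/2}$ and $\|\alpha\|\asymp(\log n)^{-s}$. The second condition in (7) gives the lower bound on the union. $\square$
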